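# Polynomial-Time Relaxations for Network Design with Low-Connectivity Constraints, and a Cryptographic Barrier for Comb Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grötschel, Monma, and Stoer introduced four classes of inequalities for the design of survivable networks with node types 0, 1, and 2, and reported that each class is NP-hard to separate. We show that the partition inequalities, the lifted two-cover inequalities and, in the node-survivable case, the node-partition inequalities are nevertheless implied by one relaxation that can be optimized in polynomial time. For the comb inequalities no such relaxation exists, provided that learning parity with noise is hard at the low noise rate used in public-key cryptography. Under this assumption, no polynomial-time lower bound for node-survivable design, or for the traveling salesman problem, is always as good as the comb bound. In particular, no class of valid inequalities that contains the combs has a polynomial-time separation algorithm. Unconditionally, we show that cutting off the points that violate a traveling salesman comb is equivalent to a problem on binary codes.

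**Key words.** network design, network survivability, traveling salesman problem, comb inequalities, separation

**AMS(MOS) subject classifications.** 90C27, 90C57, 05C40, 68Q17

## 1. Introduction

A communication network should connect all its offices, and its most important offices should stay connected after any single failure. Cheapest networks of this kind are computed by cutting plane methods. The strength of these methods depends on which valid inequalities can be enforced efficiently. This paper studies that question for the classes introduced by Grötschel, Monma, and Stoer [GMS1].

Let $G=(V,E)$ be a loopless graph. Each node $v$ has a **type** $r_v\in\{0,1,2\}$, and at least two nodes have type 2. For $W\subseteq V$, let $\delta(W)$ be the set of edges with exactly one end in $W$, and $E(W)$ the set with both ends in $W$. The edges between disjoint sets $W,W'$ form $[W:W']$. Put $r(W):=\max_{v\in W}r_v$, $\operatorname{con}(W):=\min\{r(W),r(V\setminus W)\}$, and $x(F):=\sum_{e\in F}x_e$. Consider the system

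$$
\begin{array}{lll}
\text{(i)}& x(\delta(W))\ge \operatorname{con}(W)&\text{for }\emptyset\ne W\subsetneq V,\\
\text{(ii)}& x(\delta_{G-w}(W))\ge1&\text{for }w\notin W,\ r(W)=r(V\setminus(W\cup\{w\}))=2,\\
\text{(iii)}&0\le x_e\le1&\text{for }e\in E.
\end{array}\tag{1.1}
$$

The polytope $\mathrm{2NCON}(G;r)$ is the convex hull of its integral solutions. Omitting (ii) gives $\mathrm{2ECON}(G;r)$.

In [GMS1], system (1.1) is strengthened by partition, node-partition, lifted two-cover, and comb inequalities. Their separation problems are reported there to be NP-hard (see also [GMS2]). This does not settle whether they can be enforced. If a point violates a member of a class, a cutting plane algorithm is content with *any* valid inequality that the point violates, and a larger class may be easier to separate. We therefore call a convex set containing the polytope a **tractable relaxation** if linear functions can be minimized over it in polynomial time, by one algorithm for all instances. We ask which classes are implied by a tractable relaxation.

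The first three classes are, for all graphs and all node types (Theorem 3.6). For combs the answer is negative, under the following assumption with $\alpha=\frac12$. Here $\alpha>0$ is a rational constant.

**(1.2) Assumption LPN($\alpha$).** Let $A\in\mathbb F_2^{k\times3k}$ and $s\in\mathbb F_2^k$ be uniformly random. Let $\nu\in\mathbb F_2^{3k}$ have independent entries, each equal to 1 with probability $\alpha/\sqrt k$. No randomized polynomial-time algorithm distinguishes $(A,A^Ts+\nu)$ from $A$ together with a uniform vector, with advantage $k^{-O(1)}$ for infinitely many $k$.

This is *learning parity with noise* in the regime of Alekhnovich's cryptosystem [A]. Under LPN($\frac12$) we prove that Hamiltonian graphs cannot be distinguished in polynomial time from graphs whose non-Hamiltonicity follows from comb inequalities (Theorem 5.1). This excludes every polynomial-time bound that is as strong as the comb bound, whatever method is used to compute it. The distinguishing problem cannot be NP-hard under many-one reductions unless NP = coNP (Remark 5.3).

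Comb separation has a long history in the traveling salesman problem (TSP), where these inequalities originate [GP]. Polynomial algorithms are known in the following cases:

- two-matching inequalities [PR];
- a fixed number of teeth [C];
- a superclass of the simple combs [FLL];
- a superclass of all combs, if the support graph is planar [L];
- a superclass of all combs, if the violation is maximal [CFL].

Finet and Drouin-Touchette [FD] recently proved that exact comb separation is NP-hard. That result leaves the superclass approach open, as Theorem 3.6 illustrates. Our result closes it under (1.2).

Several earlier ideas are used below. The treatment of partition inequalities by orientations follows [MR] and [CKLM]; the new part of §3 concerns lifted two-cover inequalities. The connection between parity cuts and binary codes appears in [CF]. The incompatibility of sparse words and sparse dual words is the basis of [A]. Cryptographic obstacles to recognizing instances with short refutations were found in proof complexity [KP], [BPR]. A related promise problem for Chvátal closures is studied in [CLL].

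We use the equivalence of separation and optimization [GLS, Chap. 6], also in the following form.

**(1.3)** Suppose that a polynomial-time procedure, given a rational point, either stops or returns an inequality of encoding length at most $\varphi$ that the point violates. Then, in time polynomial in $\varphi$ and the dimension, one can find either a point at which the procedure stops or a list of returned inequalities that has no solution.

In §2 we prove a lemma on two-edge-connected graphs, from which the relaxation of §3 is built. In §4 we relate combs to binary codes, and §5 contains the hardness results. Sections 4 and 5 are independent of §§2 and 3.

## 2. A decomposition lemma

In a two-edge-connected graph, every odd cut exceeds the requirement 2 by at least 1. We want to express this excess by a nonnegative cut function, in a way that can be certified efficiently.

Let $\mathcal P$ be the set of unordered pairs of distinct nodes of $V$. For $a\in\mathbb R^{\mathcal P}$, let $a(\delta(S))$ be the sum of $a$ over the pairs separated by $S$. Unit vectors are written $\mathbf e_{vw}\in\mathbb R^{\mathcal P}$ and $\mathbf e_v\in\mathbb R^V$, and $\mathbf e_{vv}:=0$. For a graph $D$ with nodes in $V$, let $\chi^D$ be the sum of $\mathbf e_{vw}$ over its edges $vw$. In this section loops are allowed and add 2 to the degree, and a single node counts as two-edge-connected.

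DEFINITION 2.1. For $X\subseteq\mathcal P$ with $|X|\le2$, let $\mathcal K_X$ be the cone of all $(a,b)\in\mathbb R^{\mathcal P}\times\mathbb R^V$ such that $a$ is nonnegative outside $X$ and
$$a(\delta(S))\ge b(S)\quad\text{for all }S\subseteq V.$$
Let $\mathcal K$ be the sum of the cones $\mathcal K_X$.

Every member of $\mathcal K$ satisfies the displayed inequalities. Separation for $\mathcal K_X$ is polynomial: once the sides of the at most four nodes occurring in $X$ are fixed, a minimum cut problem with nonnegative capacities remains. If $\pi$ is the sum of the vectors $\mathbf e_{v'w'}$ along a walk from $v$ to $w$, then

$$(\pi,\ \mathbf e_w-\mathbf e_v)\in\mathcal K\qquad\text{and}\qquad(\pi-\mathbf e_{vw},\ 0)\in\mathcal K.\tag{2.2}$$

LEMMA 2.3. *Let $p,q$ be nodes of a graph $D$, possibly equal, such that $D+pq$ is two-edge-connected. There is a vector $z\ge0$, supported on pairs of nodes of $D$, with the following properties.*

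(a) *$z(\delta(S))\ge1$ whenever $S$ contains an odd number of odd-degree nodes of $D+pq$.*

(b) *$(\chi^D-z-\mathbf e_{pq},\,0)\in\mathcal K$.*

(c) *$(\chi^D-z,\ 2\mathbf e_v-\mathbf e_p-\mathbf e_q)\in\mathcal K$ for every node $v$ of $D$.*

*Proof.* We use induction on the number of nodes, following the usual decomposition along two-edge cuts. For one node take $z=0$.

*Case 1: $D$ has a bridge $q_1p_2$.* The bridge separates $p$ from $q$. Let $D_1\ni p,q_1$ and $D_2\ni p_2,q$ be its two sides. The graphs $D_1+pq_1$ and $D_2+p_2q$ are two-edge-connected, so induction gives vectors $z_1,z_2$. Put $z:=z_1+z_2$.

Each node has the same degree in its smaller graph as in $D+pq$, which gives (a). For (b), add statement (b) for $D_1$ and for $D_2$ to (2.2) for the walk $p,q_1,p_2,q$. For (c), assume by symmetry that $v$ lies in $D_1$. Add (c) for $D_1$, (b) for $D_2$, and (2.2) for the walk $q,p_2,q_1$.

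*Case 2: $D$ is two-edge-connected.* Let $N_1,\dots,N_l$ be the maximal sets $N\subseteq V(D)\setminus\{p,q\}$ with $|\delta_D(N)|=2$. They are pairwise disjoint and nonadjacent, since otherwise the union of two of them would again be such a set.

Let $W$ be the set of remaining nodes. Write $\delta_D(N_i)=\{v_ip_i,\ w_iq_i\}$ with $v_i,w_i\in W$. Let $M$ be the graph $D[W]$ with the edges $pq$ and $v_iw_i$, $i=1,\dots,l$, added.

We claim that $|\delta_M(S)|\ge3$ for $\emptyset\ne S\subsetneq W$. We may assume $p\notin S$. Let $S'$ be the union of $S$ and all $N_i$ with $v_i\in S$. Then $|\delta_{M-pq}(S)|=|\delta_D(S')|\ge2$. If $q\in S$, the edge $pq$ is a third edge. If $q\notin S$, then $|\delta_D(S')|\ne2$, because $S'$ avoids $p,q$ and lies in no $N_i$. This proves the claim.

It follows that, for all $v,w\in W$,

$$\left(\tfrac23\chi^M-\mathbf e_{pq}-\mathbf e_{vw},\ \ \mathbf e_v+\mathbf e_w-\mathbf e_p-\mathbf e_q\right)\in\mathcal K.\tag{2.4}$$

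Indeed, the first component has at most two negative entries. If $s$ is the incidence vector of $S$, the required inequality reads
$$\tfrac23|\delta_M(S\cap W)|\ge2\max\{s_v,s_w\}-2\min\{s_p,s_q\}.$$
Its right-hand side is at most 2, and is 0 unless $S$ splits $W$.

Each graph $D[N_i]+p_iq_i$ is two-edge-connected, since a subset of $N_i\setminus\{p_i\}$ has the same degree there as in $D$. Let $z_i$ be given by induction, and put
$$z:=\tfrac13\chi^M+\sum_i z_i,\qquad d_i:=\chi^{D[N_i]}-z_i+\mathbf e_{v_ip_i}+\mathbf e_{w_iq_i}.$$
Degrees in $M$ and in the graphs $D[N_i]+p_iq_i$ agree with those in $D+pq$. So (a) follows from the claim and the induction hypothesis.

By induction and (2.2), the cone $\mathcal K$ contains $(d_i-\mathbf e_{v_iw_i},0)$. It also contains $(d_i,\ 2\mathbf e_v-\mathbf e_{v_i}-\mathbf e_{w_i})$ for $v\in N_i$. Moreover,
$$\chi^D-z=\tfrac23\chi^M-\mathbf e_{pq}+\sum_i(d_i-\mathbf e_{v_iw_i}).$$
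Hence (2.4) for the pair $p,q$ gives (b). For the pair $v,v$ it gives (c) when $v\in W$, and for the pair $v_i,w_i$ it gives (c) when $v\in N_i$. □

## 3. Partition, node-partition, and lifted two-cover inequalities

We first recall the three classes from [GMS1]. In each of them, $W_1,\dots,W_p$ are disjoint node sets with $r(W_i)\ge1$, and $E^*$ is the set of edges that join two different sets $W_i$.

If the $W_i$ partition $V$, the **partition inequality** is

$$x(E^*)\ge\begin{cases}p&\text{if }r(W_i)=2\text{ for at least two indices }i,\\p-1&\text{otherwise.}\end{cases}\tag{3.1}$$

Suppose that the $W_i$ partition $V\setminus\{w\}$ and that $r(W_i)=2$ for at least two indices. The **node-partition inequality** is

$$x(E^*)+\sum_{i:\,r(W_i)=1}x([\{w\}:W_i])\ge p-1.\tag{3.2}$$

Finally, suppose that the $W_i$ partition a set $H\ne V$. Let $T\subseteq\delta(H)$ have odd cardinality at least 3. Assume that each $W_i$ meets at most two edges of $T$, and meets none if $r(W_i)=1$. The **lifted two-cover inequality** is

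$$x(E^*)+x(\delta(H)\setminus T)\ge p-\lfloor|T|/2\rfloor.\tag{3.3}$$

Our relaxation splits a network into a two-edge-connected part $u$ and trees $y$ directed away from it. Replace each edge $e$ by two opposite arcs $e',e''$, and let $\delta^-(S)$ be the set of arcs entering $S$. For an arc vector $f$, let $\partial f\in\mathbb R^V$ be inflow minus outflow. For $u\in\mathbb R^E$, let $\bar u\in\mathbb R^{\mathcal P}$ be obtained by summing over parallel edges. Fix a node $\rho$ of type 2.

Let $R_E$ be the set of all $x\in[0,1]^E$ for which there are nonnegative vectors $u\in\mathbb R^E$, $z\in\mathbb R^{\mathcal P}$ and nonnegative arc vectors $y,f^v$ with

$$
\begin{array}{lll}
\text{(i)}&u_e+y_{e'}+y_{e''}\le x_e&\text{for }e\in E,\\
\text{(ii)}&f^v\le y,\ \text{ and }f^v=0\text{ if }r_v=2&\text{for }r_v\ge1,\\
\text{(iii)}&\big(\bar u-z,\ 2(\mathbf e_v-\mathbf e_\rho-\partial f^v)\big)\in\mathcal K&\text{for }r_v\ge1,\\
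\text{(iv)}&z(\delta(H))+u(\delta(H)\setminus T)+|T|-u(T)\ge1&\text{for }H\subseteq V,\ T\subseteq\delta(H),\ |T|\text{ odd.}
\end{array}\tag{3.4}
$$

For each $w\in V$ fix a node $\rho_w\ne w$ of type 2. Let $R_N$ be the set of all $x\in R_E$ such that, for each $w$, there is a nonnegative arc vector $y^w$ with $y^w_{e'}+y^w_{e''}\le x_e$ for all $e$ and, for all $S\subseteq V\setminus\{w,\rho_w\}$,

$$y^w(\delta^-_{G-w}(S))\ge1\ \text{ if }r(S)=2,\qquad y^w(\delta^-(S))\ge1\ \text{ if }r(S)=1.\tag{3.5}$$

THEOREM 3.6. *Let $r\in\{0,1,2\}^V$ have at least two entries equal to 2.*

(a) *$R_E$ is a tractable relaxation of $\mathrm{2ECON}(G;r)$. Its points satisfy (1.1)(i) and all inequalities (3.1) and (3.3).*

(b) *$R_N$ is a tractable relaxation of $\mathrm{2NCON}(G;r)$. Its points also satisfy (1.1)(ii) and all inequalities (3.2).*

*Proof.* (1) *Containment.* Let $x$ be the incidence vector of a feasible edge set $F$. All nodes of type 2 lie in one maximal two-edge-connected subgraph $D$ of $(V,F)$. Let $u$ be the incidence vector of $E(D)$, and take $z$ from Lemma 2.3 with $p=q=\rho$.

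Let $y$ describe a forest in $F\setminus E(D)$, directed away from $D$, that reaches all remaining nodes of type 1. Let $f^v$ be its path from a node $v'$ of $D$ to $v$, with $v'=v$ if $v$ lies in $D$. Then (i) and (ii) hold, and (iii) is Lemma 2.3(c) for $v'$.

In (iv), the terms other than $z(\delta(H))$ add up to a nonnegative integer. If this integer is 0, then $\delta_D(H)=T$ is an odd cut, and Lemma 2.3(a) applies. Thus $x\in R_E$.

If $F$ also satisfies (1.1)(ii), choose a tree in $F-w$ that contains all nodes of type 2 other than $w$. Extend it within $F$ to a tree that contains all nodes of positive type, and direct it away from $\rho_w$. This gives $y^w$.

(2) *Implied inequalities.* From (3.4)(ii) and (iii) we obtain

$$
\begin{array}{ll}
u(\delta(S))\ge2+z(\delta(S))&\text{if }\operatorname{con}(S)=2,\\
u(\delta(S))+2y(\delta^-(S))\ge2+z(\delta(S))&\text{if }r(S)=1.
\end{array}\tag{3.7}
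$$

For the first line, replace $S$ by its complement if $\rho\in S$. Inequalities (3.7) imply (1.1)(i). Summing them over the sets $W_i$ and using (3.4)(i) gives (3.1). In this sum, the set containing $\rho$ is omitted if it is the only one with $r(W_i)=2$.

In the situation of (3.3), at least two sets $W_i$ meet $T$, so (3.7) applies to every $W_i$. Let $Y$ be the sum of $y(\delta^-(W_i))$ over the sets with $r(W_i)=1$. Since $z\ge0$, summation gives
$$2u(E^*)+u(\delta(H))+2Y\ \ge\ 2p+\sum_iz(\delta(W_i))\ \ge\ 2p+z(\delta(H)).$$
Adding (3.4)(iv) and dividing by 2 yields
$$u(E^*)+u(\delta(H)\setminus T)+Y\ge p-\tfrac12(|T|-1).$$
The arcs counted in $Y$ are distinct, and they belong to edges of $E^*\cup(\delta(H)\setminus T)$. So (3.3) follows from (3.4)(i).

Summing (3.5) over the sets $W_i$ that do not contain $\rho_w$ gives (3.2). The case $p=2$ is (1.1)(ii).

(3) *Tractability.* Write each vector in (3.4)(iii) as a sum of new vectors, one from each cone $\mathcal K_X$. The resulting system has polynomially many variables and small integer coefficients, so it suffices to separate it. The cones $\mathcal K_X$ and the constraints (3.5) are separated by minimum cut computations.

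For (3.4)(iv) we use the method of [PR]. Subdivide each edge $e$ into a plain half of capacity $u_e$ and a marked half of capacity $1-u_e$. Add each pair $vw$ as a plain edge of capacity $z_{vw}$. A cut of capacity less than 1 never contains both halves of an edge. Thus (iv) is violated exactly when some cut of capacity less than 1 has an odd number of marked edges. These are the odd cuts with respect to the set of nodes that meet an odd number of marked edges, and a minimum odd cut can be found in polynomial time [PR]. □

## 4. Comb inequalities and binary codes

From now on all nodes have type 2. For a simple graph $G$, let $S(G)$ be the **subtour polytope**. It is defined by (1.1)(i), (iii) and the degree equations $x(\delta(v))=2$. Its points are extended by zeros to the complete graph.

A **comb** consists of a handle $H\subseteq V$ and pairwise disjoint teeth $T_1,\dots,T_t\subseteq V$. Here $t\ge3$ is odd, and the sets $A_i:=T_i\cap H$ and $B_i:=T_i\setminus H$ are nonempty. The comb inequality for the TSP is

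$$x(\delta(H))+\sum_{i=1}^tx(\delta(T_i))\ge3t+1.\tag{4.1}$$

Choose $v_i\in B_i$, and put $B_i':=B_i\setminus\{v_i\}$ and $p:=|H|-\sum_i(|A_i|-1)$. The general comb inequalities of [GMS1, §8] for 2NCON include

$$
\begin{aligned}
x(E(H))+x(\delta(H))+\sum_i\Big(&x(E(B_i'))+x([B_i':V\setminus T_i])\\
&-x(E(A_i))-x([A_i:\{v_i\}])\Big)\ \ge\ p+\sum_i|B_i'|-\lfloor t/2\rfloor .
\end{aligned}\tag{4.2}
$$

This is inequality (8.1) of that paper, with the handle node of each tooth expanded to $A_i$.

*Remark* 4.3. Under the degree equations, (4.2) and (4.1) are equivalent.

*Proof.* The degree equations give
$$x(E(H))+x(\delta(H))-\sum_ix(E(A_i))=p-t+\tfrac12x(\delta(H))+\tfrac12\sum_ix(\delta(A_i)).$$
The other three terms for tooth $i$ add up to
$$2|B_i'|-x(E(B_i))-x([A_i:B_i])=|B_i'|-1+\tfrac12x(\delta(T_i))-\tfrac12x(\delta(A_i)).$$
Substituting both expressions in (4.2) gives (4.1). □

For a nonempty affine subspace $C\subseteq\mathbb F_2^m$, given by at most $m$ linear equations, put
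$$C^*:=\{u\in\mathbb F_2^m\mid u^Ty=1\text{ for all }y\in C\}.$$
We also regard binary vectors as real 0/1-vectors. The next theorem turns the members of $C^*$ into tours and the members of $C$ into combs.

THEOREM 4.4. *Given $C$ and an integer $q\ge1$, one can construct, in time polynomial in $m$ and $q$, a simple graph $G$ and edge sets $F_1,\dots,F_m$ with the following properties.*

(a) *For each $u\in C^*$ with at most $2q$ ones, $G$ has a Hamiltonian cycle with exactly $u_j$ edges in $F_j$ for all $j$.*

(b) *For each $y\in C$ there is a comb, whose teeth have two or six nodes, such that*
$$x(\delta(H))+\sum_{i=1}^tx(\delta(T_i))=3t+\sum_{j=1}^my_j\,x(F_j)\qquad\text{for all }x\in S(G).$$

(c) *$\sum_jx(F_j)\le2q$ for all $x\in S(G)$.*

*Proof.* (1) *From parity equations to additions.* Introduce variables $y_1,\dots,y_m$, and a variable $\omega$ that stands for the constant 1. Each nontrivial equation defining $C$ then has the form $v_1+\dots+v_l\equiv0\pmod2$, where the $v_i$ are among these variables. Replace it by the **additions**
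$$\sigma_{i-1}=\lambda_i+\kappa_i,\qquad v_i=\mu_i+\kappa_i,\qquad\sigma_i=\lambda_i+\mu_i\qquad(i=1,\dots,l).$$
Here the $\sigma_i,\lambda_i,\mu_i,\kappa_i$ are new variables, and $\sigma_0$ is the same variable as $\sigma_l$. Every addition involves three distinct variables. The system has two properties.

- **(A)** Every $y\in C$ extends to a 0/1-solution of all additions *over the integers*, with $\omega=1$. To see this, let $\sigma_i$ be the parity of $v_1+\dots+v_i$, and put $\kappa_i:=\sigma_{i-1}v_i$, $\lambda_i:=\sigma_{i-1}-\kappa_i$, $\mu_i:=v_i-\kappa_i$.

- **(B)** For every $u\in C^*$ there is a set $\Lambda$ of additions in which exactly $\omega$ and the $y_j$ with $u_j=1$ occur an odd number of times. Indeed, as $C\ne\emptyset$, the equation $u^Ty+\omega\equiv0$ is a sum of defining equations. Take all additions that belong to these equations. Every new variable in them occurs twice.

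(2) *The graph.* There is a clique $Q_v$ for each variable $v$, and one further clique $Q_0$. They are linked by three kinds of **connectors**. To *attach* a node to a clique means to join it to all nodes of the clique.

- A **wire** at $v$ is a path on three nodes. Its first node is attached to $Q_v$ and its last node to $Q_0$. Each variable gets two wires, and $\omega$ gets a third. For each addition $h=f+g$, the variable $h$ gets one more wire.

- Each addition $h=f+g$ has a **switch**, a variant of the exclusive-or gadget of [GJT]. It consists of three paths $R_i=a_ic_ib_i$, $i=1,2,3$, and the edges $a_1a_2,\ a_2a_3,\ b_1b_2,\ b_2b_3$. We attach $a_1$ to $Q_0$, $b_1$ to $Q_f$, $a_3$ to $Q_g$, and $b_3$ to $Q_h$; see Fig. 4.1.

- There are $q$ **spare nodes**. Each is attached to $Q_0$ and to $Q_{y_1},\dots,Q_{y_m}$.

```
Q_0 == a1 ---- a2 ---- a3 == Q_g
       |       |       |
       c1      c2      c3
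       |       |       |
Q_f == b1 ---- b2 ---- b3 == Q_h
```

FIG. 4.1

Every clique has as many nodes as there are connectors. Let $F_j$ be the set of edges between $Q_{y_j}$ and the spare nodes. The degree equations at the spare nodes give (c).

(3) *Proof of* (a). A switch has a Hamiltonian path from $a_1$ to $b_3$, and another from $b_1$ to $a_3$. Take $\Lambda$ from (B), and form a multigraph $\Gamma$ whose nodes are 0 and the variables. A wire at $v$ gives an edge $0v$. The switch of $h=f+g$ gives the edge $fg$ if this addition is in $\Lambda$, and the edge $0h$ otherwise.

Consider a switch together with its extra wire. It changes the degree parities of the variables $f,g,h$ if the addition is in $\Lambda$, and of no variable otherwise. Taking the third wire at $\omega$ into account, the variables of odd degree are exactly the $y_j$ with $u_j=1$.

The number of odd nodes of $\Gamma$, possibly including 0, is even and at most $2q+1$, so it is at most $2q$. Pair these nodes by new edges, each represented by a spare node. The unused spare nodes become loops at 0.

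Now $\Gamma$ is connected and Eulerian, and it has one edge for each connector. An Euler tour visits each node $v$ at least once and at most $|Q_v|$ times. Divide $Q_v$ into nonempty paths, one for each visit. Replace each edge of the tour by the corresponding path through its connector. The result is the required Hamiltonian cycle.

(4) *Proof of* (b). Let $x\in S(G)$. The middle node of a wire and the nodes $c_i$ have degree 2 in $G$, so their edges have value 1. Hence $x(\delta(R_i))=2$ in every switch. In particular,
$$x([R_1:R_2])+x([R_2:R_3])=2.$$
The cut inequalities for $R_1\cup R_2$ and $R_2\cup R_3$ bound each term by 1. Therefore $x([R_2:R_3])=1$ and $x(\delta(R_2\cup R_3))=2$.

Extend $y$ as in (A). The handle contains the cliques of all variables of value 1, together with the following nodes.

- For each wire at a variable of value 1, it contains the first node. The first two nodes of the wire form a tooth.
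- For each switch with $(f,g,h)=(1,0,1)$, it contains $b_1,b_2,b_3$. The three sets $\{b_i,c_i\}$ are teeth.
- For each switch with $(f,g,h)=(0,1,1)$, it contains $R_3$. The set $R_2\cup R_3$ is a tooth.

Since the additions hold over the integers, all other switches have $(f,g,h)=(0,0,0)$.

The teeth are disjoint. A switch and its extra wire contribute 0, 2, or 4 teeth. The other wires contribute three teeth at $\omega$ and an even number elsewhere. So $t$ is odd and at least 3.

Each tooth satisfies $x(\delta(T_i))=2$ and $x([A_i:B_i])=1$. An attached node of a wire or switch lies in $H$ exactly when its clique does. Thus $\delta(H)$ consists of the sets $[A_i:B_i]$ and the sets $F_j$ with $y_j=1$. This proves (b). □

The construction has a converse. Consider a family of polyhedra and a class of valid inequalities. A **cutting routine** for the class is a deterministic polynomial-time algorithm that receives a rational point and either gives up or returns a valid inequality violated by the point. The inequality need not belong to the class, but its encoding length must be polynomial in the dimension. The routine may not give up if the point violates a member of the class.

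THEOREM 4.5. *The following statements are equivalent.*

(a) *The comb inequalities (4.1) for the TSP polytope have a cutting routine.*

(b) *The inequalities $\sum_jy_jw_j\ge1$, $y\in C$, for the polyhedron $\operatorname{conv}(C^*)+\mathbb R^m_+$ have a cutting routine, where $C$ is part of the input.*

*Proof.* Assume (a), and let $C$ and $w$ be given. We may suppose $w\ge0$. Apply Theorem 4.4 with $q=m$. Use (1.3) with the procedure that checks the constraints of $S(G)$, then checks $x(F_j)\le w_j$ for all $j$, and then calls the routine for combs.

If the procedure stops at $x$, then $x$ violates no comb. Theorem 4.4(b) gives $\sum_jy_jw_j\ge1$ for all $y\in C$, so we may give up.

Otherwise we have an infeasible list. Apart from the constraints $x(F_j)\le w_j$, its members hold for all Hamiltonian cycles of $G$. A basic Farkas certificate yields $\gamma\ge0$ and $\gamma_0>\gamma^Tw$, of length polynomial in $m$, such that all these cycles satisfy $\sum_j\gamma_jx(F_j)\ge\gamma_0$. By Theorem 4.4(a), $\gamma^Tu\ge\gamma_0$ for all $u\in C^*$. We return this inequality.

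Now assume (b), and let $x$ be given. We may suppose $x\in S(K_n)$. As in [L], we work with **dominoes**. Here these are the pairs $A,B$ of disjoint nonempty sets with $A\cup B\ne V$ and $x(\delta(A)),x(\delta(B))<4$. Since the minimum cut has value 2, they can be listed in polynomial time [NNI]. With this list fixed, define an affine map $w$ by $w_e(x):=x_e$ for edges, and for dominoes by
$$w_{AB}(x):=x(\delta(A\cup B))+x([A:B])-3=\tfrac12\big(x(\delta(A))+x(\delta(B))+x(\delta(A\cup B))\big)-3.$$
This map is nonnegative on $S(K_n)$.

Let $C$ consist of the incidence vectors of all pairs $(F,\mathcal D)$ of the following kind: $F$ is an edge set, $\mathcal D$ is an odd set of dominoes, and the symmetric difference of $F$ and the sets $[A:B]$ for the dominoes in $\mathcal D$ is a cut, possibly empty. This is a nonempty affine subspace, and equations for it are found by Gaussian elimination.

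A tour meets every cut an even number of times. So its image under $w$ is a nonnegative integral vector whose residue modulo 2 lies in $C^*$. Hence this image lies in $\operatorname{conv}(C^*)+\mathbb R_+^m$.

Suppose that $x$ violates (4.1). With $F:=\delta(H)\setminus\bigcup_i[A_i:B_i]$, this says
$$x(F)+\sum_iw_{A_iB_i}(x)<1.$$
All terms are nonnegative, so each pair $A_i,B_i$ is a domino. Thus $w(x)$ violates an inequality of (b). The routine returns an inequality in $w$, and substitution turns it into a valid TSP inequality that $x$ violates. □

## 5. Hardness of enforcing comb inequalities

For $0\le\theta<1$, call a graph $G$ **$\theta$-refuted** if every point of $S(G)$ violates by more than $\theta$ some inequality (4.1) whose teeth have two or six nodes. Such a graph is not Hamiltonian.

THEOREM 5.1. *Let $0<\alpha\le\frac12$, and assume LPN($\alpha$). Then no randomized polynomial-time algorithm accepts every Hamiltonian graph with probability at least $\frac23$ and every $(1-4\alpha^2)$-refuted graph with probability at most $\frac13$.*

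*Proof.* Suppose that $\mathcal A$ is such an algorithm. Let $\beta\in\mathbb F_2^{2k}$ consist of $k$ zeros followed by $k$ ones. For $W\in\mathbb F_2^{2k\times3k}$ put
$$C(W):=\{W^T\lambda\mid\beta^T\lambda=1\}.$$
Let $G(W)$ be the graph of Theorem 4.4 for $C(W)$ and $q:=\lceil1.6\,\alpha\sqrt k\,\rceil$. Let $p_k$ be the probability that $\mathcal A$ accepts $G(W)$ when $W$ is uniform.

We describe two tests for a pair $(A,b)$, where $b$ is either uniform or a **noisy word** $A^Ts+\nu$ as in (1.2). The first succeeds if $p_k\ge\frac12$, and the second if $p_k<\frac12$. All limits refer to $k\to\infty$.

(1) *Planting combs.* Let the first $k$ rows of $W$ form the uniform matrix $A$. Let the last $k$ rows be independent noisy words $A^Ts_i+\nu_i$. Then $\nu_1,\dots,\nu_k\in C(W)$.

By Chernoff's bound, with probability $1-o(1)$ each of the $3k$ coordinates is 1 in at most $1.2\,\alpha\sqrt k$ of the vectors $\nu_i$. In that event, Theorem 4.4(c) gives, for every $x\in S(G(W))$,
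$$\frac1k\sum_{i=1}^k\sum_j(\nu_i)_j\,x(F_j)\le\frac{1.2\,\alpha}{\sqrt k}\cdot2q=3.84\,\alpha^2+o(1).$$
For large $k$ this is less than $4\alpha^2$. By Theorem 4.4(b), the comb of some $\nu_i$ is then violated by more than $1-4\alpha^2$. So $G(W)$ is $(1-4\alpha^2)$-refuted, and $\mathcal A$ accepts with probability at most $\frac13+o(1)$.

The first test is the usual hybrid test. Given $(A,b)$, choose $i\in\{1,\dots,k\}$ uniformly. Form $W$ from $A$, followed by $i-1$ fresh noisy words, the row $b$, and $k-i$ uniform rows. Run $\mathcal A$ on $G(W)$. By telescoping, the acceptance probabilities for uniform and noisy $b$ differ by at least $(p_k-\frac13-o(1))/k$.

(2) *Planting a tour.* The second test rejects if $A$ has rank less than $k$. Otherwise it computes a matrix $M\in\mathbb F_2^{2k\times3k}$ whose rows are a basis of the kernel of $A$, and it rejects if $Mb=0$. It then chooses a uniformly random invertible matrix $P$ with $PMb=\beta$, and runs $\mathcal A$ on $G(W)$ for $W:=PM$.

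For both distributions of $b$, early rejection has probability $o(1)$. In the noisy case, this holds because $\nu\ne0$ with probability $1-o(1)$, and a fixed nonzero vector lies in the row space of $A$ with probability at most $2^{-2k}$.

Suppose that $b$ is uniform, and condition on no early rejection. Then $Mb$ is a uniform nonzero vector independent of $A$. So $P$ is a uniform invertible matrix independent of $A$. The row space of $M$ is a uniform subspace of dimension $2k$. Hence $W$ is a uniform matrix of rank $2k$, and its distribution is within $o(1)$ of the uniform distribution. The test therefore accepts with probability $p_k\pm o(1)$.

Suppose that $b=A^Ts+\nu$. Then $W\nu=Wb=\beta$, so $\nu\in C(W)^*$. The expected number of ones in $\nu$ is $3\alpha\sqrt k$, and with probability $1-o(1)$ there are at most $2q$. By Theorem 4.4(a), $G(W)$ is then Hamiltonian. The test accepts with probability at least $\frac23-o(1)$.

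Thus, for every large $k$, one of the two tests has advantage at least $1/(7k)$. One of them does so for infinitely many $k$, contrary to (1.2). □

For costs $c$ on the complete graph $K_n$, the **comb bound** for the TSP is the minimum of $c^Tx$ over $S(K_n)$ and all inequalities (4.1). The comb bound for 2NCON is the minimum over (1.1) and all inequalities (4.2).

COROLLARY 5.2. *Assume LPN($\alpha$) for some $0<\alpha\le\frac12$.*

(a) *No randomized polynomial-time algorithm computes, for every instance and with probability at least $\frac23$, a number between the comb bound and the optimum. This holds for the TSP and for the 2NCON problem, even if all costs are 1 or 2 and all nodes have type 2. In particular, neither polytope has a tractable relaxation that implies all its comb inequalities.*

(b) *The inequalities (4.1) have no cutting routine, even if the routine may give up whenever no comb is violated by more than $1-4\alpha^2$.*

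*Proof.* (a) Given a graph $G$ on $n$ nodes, give cost 1 to its edges and cost 2 to all other edges of $K_n$. If $G$ is Hamiltonian, both optima equal $n$. A solution of (1.1)(i), (iii) of cost at most $n$ satisfies the degree equations and lies in $S(G)$. So if $G$ is 0-refuted, both comb bounds exceed $n$, by Remark 4.3. Comparing the computed number with $n$ contradicts Theorem 5.1.

(b) Apply (1.3) to the procedure that checks the constraints of $S(G)$ and then calls the routine. If the procedure stops at some point, $G$ is not $(1-4\alpha^2)$-refuted, and we accept. If it produces an infeasible list, $G$ is not Hamiltonian, and we reject. This contradicts Theorem 5.1. □

A polynomial separation algorithm for a valid class containing the combs, with inequalities of polynomial length, would be a cutting routine. So (b) covers clique tree inequalities, domino-parity inequalities, $\{0,\frac12\}$-cuts, and every larger class of this kind.

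On $S(K_n)$ a comb is violated by at most 1, and points with violation exactly 1 can be cut off in polynomial time [CFL]. If LPN($\alpha$) holds for every $\alpha>0$, then (b) shows that this result cannot be extended to any constant violation below 1.

*Remark* 5.3. If an NP-complete problem has a polynomial many-one reduction to the problem of distinguishing Hamiltonian graphs from 0-refuted graphs, then NP = coNP.

*Proof.* Both properties are in NP. For the second, Helly's theorem provides an infeasible subsystem of at most $|E|+1$ constraints, which can be checked by linear programming. The reduction would therefore give short certificates for both answers. □

## 6. Concluding remarks

NP-hardness of separation does not decide whether a class of inequalities can be enforced in polynomial time. Three of the four classes of [GMS1] can be enforced for arbitrary node types. Under (1.2), the fourth cannot.

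The relaxation of §3 is large, and we make no claim about its practical speed. The negative result concerns worst-case instances, so it does not conflict with the success of comb heuristics.

Our six-node teeth meet the handle in three nodes, so the proof uses the general comb inequalities of [GMS1]. The special ones, in which each tooth meets the handle in one node, can be enforced under the degree equations by [FLL]. Whether a tractable relaxation of $\mathrm{2NCON}(G;r)$ implies all of them remains open.
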